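\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{Switching Stops: A Short Proof of Learning\\
under Signal-Dependent Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a network receive private signals about an unknown state, and each
consults her neighbors whenever her latest signal barely moves her belief.
Shahrampour, Rahimian and Jadbabaie introduced this protocol. Their main
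theorem says that every agent learns the state almost surely, at the same
exponential rate as under constant communication. We give a short,
self-contained proof. One convexity inequality shows that, however the links
are switched, each agent discards every state that she could have discarded
alone. From then on no signal moves her belief much, so the switching stops,
and the rate is that of a fixed averaging matrix. The proof needs no theory of
infinite matrix products, and it avoids two steps that the original argument
leaves unjustified.
\end{abstract}

\section{Introduction}

In distributed learning, the data that identify an unknown state are scattered
over a network. A single agent can typically exclude only some of the false
states, and must rely on her neighbors for the rest. Jadbabaie et al.\
\cite{JMST} showed that local Bayesian updates combined with averaging suffice
for this task. When log-likelihoods are averaged with weights prescribed in
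advance, the exponential rate of learning is well understood
\cite{SRakJ,LJS,NOU}. Later work treats random graphs \cite{PFT},
time-triggered and event-triggered protocols that take minima of beliefs
\cite{MRS,MRBS}, and deterministic time-varying aggregation rules on a fixed
graph \cite{ORC}.

Shahrampour, Rahimian and Jadbabaie \cite{SRJ} let the signals themselves
decide who communicates. The difficulty of their model is that the averaging
matrix at time $t$ depends on the whole history, including the signals that
enter the update at time $t$. Their proof of learning, the only one we know
of, first analyzes an isolated Bayesian agent and infers recurrent
connectivity. It then applies Moreau's theorem on infinite products of
stochastic matrices \cite{Moreau}, expands the log-beliefs in those products,
and passes to a Ces\`aro limit.

The purpose of this note is to prove the same theorem, with the same hypotheses
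and the exact rate, without following the changing network at all. We split
off a fixed part of each agent's self-weight and attach her new signal to that
part. After one use of convexity and a sum over the agents, the random matrix
cancels. A telescoping sum then shows that all signals eventually become
uninformative, after which the matrix is constant. One application of the
strong law of large numbers gives the rate.

Several ingredients have precedents. The plan of first using positive
self-weights to settle what each agent can learn locally, and then spreading
this through the network, comes from \cite{JMST}. Our bound
\eqref{eq:convex} also has the shape of the linear rule studied there. Sums of
convex functions are familiar Lyapunov functions for averaging without inputs,
including history-dependent averaging \cite{TN,TL}. For prescribed weights,
Hellinger affinities are used in \cite{NOU2}, and convexity is applied to the
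network sum of belief ratios in \cite{YLWH}. Our last step is the standard
fixed-matrix argument (cf.\ \cite{SRakJ,LJS}), which we include in full. What
we add is the cancellation of a matrix that depends on the current signals,
and the resulting observation that the switching stops.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} gives the
switching rule and the results, and Section~\ref{sec:compare} compares the
argument with the original. Section~\ref{sec:end} concludes, and the appendix
contains the proofs.

\section{Problem Formulation}\label{sec:model}

\paragraph*{Notation} We write $[n]=\{1,\dots,n\}$, $I_n$ for the identity
matrix and $\one$ for the all-ones column vector. Random quantities are bold.
The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_{TV}=\frac12\|\cdot\|_1$.

\subsection{The Model}

The setting is that of \cite{SRJ}. There are $n$ agents and a symmetric, doubly
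stochastic matrix $P=(p_{ij})$ with positive diagonal. Distinct agents $i,j$
are neighbors in the graph $\mathcal G$ if $p_{ij}>0$. The state is drawn from
a finite set $\Theta$, with $|\Theta|\ge2$, according to a prior $\nu$ of full
support. We condition throughout on its value $\theta$.

At each time $t=0,1,\dots$, agent $i$ sees a signal $\bs_{i,t}$ with law
$\ell_i(\cdot|\theta)$ on a finite set $\mathcal S_i$. All signals are
independent. The states that agent $i$ cannot tell from the truth form the set
\[
\mathcal O_i=\{\hat\theta\in\Theta:
\ell_i(\cdot|\hat\theta)=\ell_i(\cdot|\theta)\}.
\]
In terms of the Kullback--Leibler divergence, put
\[
\mathcal I(\hat\theta,\theta)=-\frac1n\sum_{i=1}^n
D_{KL}\big(\ell_i(\cdot|\theta)\,\|\,\ell_i(\cdot|\hat\theta)\big).
\]
The assumptions are the following.
\begin{description}
\item[\bf A1.] $|\log\ell_i(s|\hat\theta)|\le B$ for all $i$, $s$ and
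$\hat\theta$.
\item[\bf A2.] $\mathcal I(\hat\theta,\theta)<0$ for all
$\hat\theta\ne\theta$.
\item[\bf A3.] $\mathcal G$ is connected.
\end{description}
Since $P$ is symmetric, {\bf A3} is the same as strong connectivity.

\subsection{Belief Updates}

Agent $i$ starts from the belief
$\bmu_{i,0}(\hat\theta)\propto\nu(\hat\theta)\ell_i(\bs_{i,0}|\hat\theta)$,
which has full support, and from $\bphi_{i,0}=0$. For $t\ge1$, given a doubly
stochastic matrix $\bQ_t$, she computes
\begin{align}
\bphi_{i,t}(\hat\theta)&=\sum_{j}[\bQ_t]_{ij}\bphi_{j,t-1}(\hat\theta)
+\log\ell_i(\bs_{i,t}|\hat\theta),\label{eq:phi}\\
\bmu_{i,t}(\hat\theta)&\propto
\bmu_{i,0}(\hat\theta)\,e^{\bphi_{i,t}(\hat\theta)}.\label{eq:mu}
\end{align}
When a state $\hat\theta$ has been fixed, we abbreviate
\[
\bx_{i,t}=\bphi_{i,t}(\hat\theta)-\bphi_{i,t}(\theta),\qquad
\bxi_{i,t}=\log\frac{\ell_i(\bs_{i,t}|\hat\theta)}{\ell_i(\bs_{i,t}|\theta)}.
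\]
Likelihoods lie in $[e^{-B},1]$, so $|\bxi_{i,t}|\le B$. The updates give
\begin{gather}
\bx_t=\bQ_t\bx_{t-1}+\bxi_t,\qquad \bx_0=0,\label{eq:x}\\
\frac{\bmu_{i,t}(\hat\theta)}{\bmu_{i,t}(\theta)}
=\frac{\bmu_{i,0}(\hat\theta)}{\bmu_{i,0}(\theta)}\,e^{\bx_{i,t}}.
\label{eq:ratio}
\end{gather}

\section{Main Results}\label{sec:main}

We first recall how \cite{SRJ} chooses $\bQ_t$. Two lemmas then show that this
choice is eventually constant, and the theorem follows.

\subsection{The Switching Rule}\label{sec:rule}

Fix a threshold $\tau>0$. At time $t\ge1$, agent $i$ forms the Bayesian
posterior $\bmu^B_{i,t}(\hat\theta)\propto
\bmu_{i,t-1}(\hat\theta)\ell_i(\bs_{i,t}|\hat\theta)$. Her signal is
\emph{uninformative} if
\begin{equation}\label{eq:test}
\|\bmu^B_{i,t}-\bmu_{i,t-1}\|_{TV}<\tau .
\end{equation}

\noindent{\bf Switching Rule:} \emph{For $i\ne j$, set $[\bQ_t]_{ij}=p_{ij}$ if
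at least one of $i,j$ has an uninformative signal at time $t$, and
$[\bQ_t]_{ij}=0$ otherwise. Choose the diagonal so that each row sums to one.}

\smallskip
Let $\delta=\min_i p_{ii}>0$. The matrix $\bQ_t$ arises from $P$ by moving
weight symmetrically onto the diagonal. It therefore has the following
property.
\begin{description}
\item[\bf (Q)] $\bQ_t$ is doubly stochastic, its diagonal entries are at least
$\delta$, and it is a function of the signals up to and including time $t$.
\end{description}

\subsection{The End of Switching}

The first lemma says that communication, however it is scheduled, cannot undo
what an agent is able to learn alone.

\begin{lemma}[Local Learning]\label{lem:local}
Assume {\bf A1}, and let $(\bQ_t)$ be any sequence with property {\bf (Q)}.
Then $\bmu_{i,t}(\hat\theta)\to0$ almost surely, for every agent $i$ and every
$\hat\theta\notin\mathcal O_i$.
\end{lemma}

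All states in $\mathcal O_i$ give the same likelihood to each signal of agent
$i$. Bayes' rule thus has almost no effect on a belief that is concentrated on
$\mathcal O_i$, whether or not that belief favors the truth. This leads to the
second lemma.

\begin{lemma}[Switching Stops]\label{lem:stop}
Under {\bf A1} and the switching rule, almost surely $\bQ_t=P$ for all
sufficiently large $t$.
\end{lemma}

\subsection{Learning the True State}

Identifiability and connectivity enter only now, when a single matrix is left
to analyze. The result is Theorem~1 of \cite{SRJ}, with its rate written as a
limit.

\begin{theorem}[Learning under the Switching Rule]\label{thm:main}
Assume {\bf A1}--{\bf A3}, and let the agents follow
\eqref{eq:phi}--\eqref{eq:mu} with the switching rule, for any $\tau>0$. Then,
almost surely, every agent $i$ has $\bmu_{i,t}(\theta)\to1$, and
\begin{equation}\label{eq:rate}
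\lim_{t\to\infty}-\frac1t\log\big(1-\bmu_{i,t}(\theta)\big)
=\min_{\hat\theta\ne\theta}\{-\mathcal I(\hat\theta,\theta)\}>0 .
\end{equation}
\end{theorem}

\section{Comparison with the Original Argument}\label{sec:compare}

Our proof uses neither Moreau's theorem nor the expansion of $\bphi_{i,t}$ in
matrix products. It also bypasses two steps of \cite{SRJ} that would need
further work.

The first is recurrent connectivity. It is inferred in \cite{SRJ} from a lemma
about an agent who makes only Bayesian updates from some time on. However, an
agent with an informative signal still averages with any neighbor whose signal
is uninformative. On the path $1$--$2$--$3$--$4$, that lemma does not exclude
that agents $1$ and $4$ always have uninformative signals while $2$ and $3$
never do. No agent would then be isolated, yet the middle link would never be
used.

The second is the Ces\`aro limit. It requires the distance from
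$\bQ_t\cdots\bQ_{r+1}$ to $J=\frac1n\one\one^T$, averaged over $0\le r\le t$,
to tend to zero. Convergence of the product for each fixed $r$ does not imply
this. For example, take $n=2$, with $Q_t=J$ when $t$ is a power of two and
$Q_t=I_2$ otherwise. For each $r$ the product converges to $J$, but at
$t=2^{k+1}-1$ half of the products equal $I_2$.

Lemma~\ref{lem:stop} shows that both scenarios have probability zero under the
switching rule, so the theorem of \cite{SRJ} is correct as stated.

\section{Concluding Remarks}\label{sec:end}

Learning under the switching rule reduces to learning with a fixed matrix,
because each agent's own signals eventually stop surprising her. The reduction
also bears on the cost of the protocol. By Lemma~\ref{lem:stop}, for any fixed
threshold, every link is eventually used in every round. Savings in
communication, such as those reported in \cite{SRJ} over $1000$ rounds with
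$\tau=10^{-17}$, are therefore confined to a finite initial period. Lasting
savings would require a different rule. Lemma~\ref{lem:local} remains available
for any rule with property {\bf (Q)}.

\section*{Appendix: Proofs}

\noindent\textbf{\emph{Proof of Lemma~\ref{lem:local}.}}
Fix $\hat\theta$, and set
\[
\bu_{i,t}=e^{\delta\bx_{i,t}/2},\qquad \bR_t=\bQ_t-\delta I_n .
\]
By {\bf (Q)}, $\bR_t$ is nonnegative and its rows and columns sum to
$1-\delta$. Multiplying \eqref{eq:x} by $\delta/2$ gives
\[
\log\bu_{i,t}=\delta\log\big(\bu_{i,t-1}e^{\bxi_{i,t}/2}\big)
+\sum_j[\bR_t]_{ij}\log\bu_{j,t-1}.
\]
The weights on the right sum to one, so by convexity of the exponential,
\begin{equation}\label{eq:convex}
\bu_{i,t}\le\delta\,\bu_{i,t-1}e^{\bxi_{i,t}/2}
+\sum_j[\bR_t]_{ij}\bu_{j,t-1}.
\end{equation}
Summing over $i$ eliminates the matrix:
\begin{equation}\label{eq:sum}
\sum_i\bu_{i,t}\le\sum_i\bu_{i,t-1}
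-\delta\sum_i\bu_{i,t-1}\big(1-e^{\bxi_{i,t}/2}\big).
\end{equation}
The variable $\bu_{i,t-1}$ is a function of the signals before time $t$. It
therefore takes finitely many values and is independent of $\bxi_{i,t}$.
Moreover,
\begin{align*}
h_i&:=\E\big[1-e^{\bxi_{i,t}/2}\big]\\
&\phantom{:}=\frac12\sum_{s\in\mathcal S_i}
\Big(\sqrt{\ell_i(s|\hat\theta)}-\sqrt{\ell_i(s|\theta)}\Big)^2\ge0 .
\end{align*}
Take expectations in \eqref{eq:sum} and telescope. As $\bu_{i,0}=1$ and
$\bu_{i,t}>0$, we obtain
\[
\delta\sum_{t\ge0}\sum_i h_i\,\E[\bu_{i,t}]\le n .
\]
If $\hat\theta\notin\mathcal O_i$, then $h_i>0$, so $\sum_t\bu_{i,t}$ has finite
mean and $\bu_{i,t}\to0$ almost surely. Hence $e^{\bx_{i,t}}\to0$, and
\eqref{eq:ratio} gives $\bmu_{i,t}(\hat\theta)\to0$.
\hfill$\blacksquare$

\medskip
\noindent\textbf{\emph{Proof of Lemma~\ref{lem:stop}.}}
Given $i$ and $t$, the posterior $\bmu^B_{i,t}$ is the normalization of
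\[
\bw(\hat\theta)=\bmu_{i,t-1}(\hat\theta)\,
\frac{\ell_i(\bs_{i,t}|\hat\theta)}{\ell_i(\bs_{i,t}|\theta)} .
\]
Thus $\|\bmu^B_{i,t}-\bw\|_1=\big|1-\|\bw\|_1\big|\le\|\bw-\bmu_{i,t-1}\|_1$.
The likelihood ratio equals one on $\mathcal O_i$ and lies in $(0,e^B]$
elsewhere. By the triangle inequality,
\begin{align*}
\|\bmu^B_{i,t}-\bmu_{i,t-1}\|_{TV}&\le\|\bw-\bmu_{i,t-1}\|_1\\
&\le e^B\,\bmu_{i,t-1}(\Theta\setminus\mathcal O_i).
\end{align*}
By Lemma~\ref{lem:local}, the right side tends to zero almost surely. So from
some time on \eqref{eq:test} holds for all $n$ agents, and $\bQ_t=P$.
\hfill$\blacksquare$

\medskip
\noindent\textbf{\emph{Proof of Theorem~\ref{thm:main}.}}
Fix $\hat\theta\ne\theta$, and write $\bx_t=\bar\bx_t\one+\by_t$ with
$\by_t\perp\one$. The columns of each $\bQ_t$ sum to one, so \eqref{eq:x} and
the strong law of large numbers give, almost surely,
\begin{equation}\label{eq:mean}
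\frac{\bar\bx_t}{t}=\frac1{nt}\sum_{r=1}^t\sum_{i=1}^n\bxi_{i,r}
\longrightarrow\mathcal I(\hat\theta,\theta).
\end{equation}

Next we bound $\by_t$. For every $v\in\mathbb R^n$, convexity of the square
gives $\|Pv\|^2\le\sum_{i,j}p_{ij}v_j^2=\|v\|^2$. Since $p_{ii}>0$, equality
forces $v_j=v_i$ for all neighbors $i,j$, and then $v$ is constant by {\bf A3}.
By compactness there is $\sigma\in[0,1)$ such that $\|Pv\|\le\sigma\|v\|$ for
all $v\perp\one$. Now project \eqref{eq:x} orthogonally onto $\one^\perp$; this
projection commutes with $P$. By Lemma~\ref{lem:stop}, almost surely
\[
\|\by_t\|\le\sigma\|\by_{t-1}\|+B\sqrt n\qquad\text{for all large }t .
\]
Hence $\by_t$ is bounded along almost every sample path.

Together with \eqref{eq:mean}, this shows that
$\bx_{i,t}/t\to\mathcal I(\hat\theta,\theta)$ almost surely, for every $i$ and
every $\hat\theta\ne\theta$. These limits are negative by {\bf A2}. So
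\eqref{eq:ratio} yields first $\bmu_{i,t}(\theta)\to1$, and then
$\frac1t\log\bmu_{i,t}(\hat\theta)\to\mathcal I(\hat\theta,\theta)$. Finally,
\[
\max_{\hat\theta\ne\theta}\bmu_{i,t}(\hat\theta)\le1-\bmu_{i,t}(\theta)
\le|\Theta|\max_{\hat\theta\ne\theta}\bmu_{i,t}(\hat\theta),
\]
which gives \eqref{eq:rate}.
\hfill$\blacksquare$

\end{document}
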